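# Exact and uncorrected tests on the uniformly weighted convex clustering tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion penalty arranges $K$ groups of multivariate observations in a tree. It does not say which branchings are real, and any test applied to the tree reuses the data that built it. For independent observations, uniform weights and the Euclidean fusion norm, we solve this problem at all nodes at once and in finite samples. With Gaussian data, a common unknown covariance and enough replicates to estimate it, the four classical MANOVA tests of the homogeneity of a node remain valid with no correction for selection. With arbitrary distributions, so does a permutation test of the height of the node. Run from the root downward, at the levels designed for a fixed tree, these tests control the family-wise error in the strong sense. On an average-linkage tree, the corresponding $\chi^2$ procedure can err with probability arbitrarily close to one. We also construct exact $p$-values whose values at the homogeneous nodes are the first terms of an i.i.d. uniform sequence, which gives distribution-free control of the false discovery rate. For Gaussian data we obtain explicit exact tests of the differences between the children of a node.

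## 1 Introduction

Many experiments record the same features under hundreds or thousands of conditions, such as species, varieties or treatments. The analyst would like to know which conditions behave alike, in a form that is easy to read and with a known risk of error.

Two approaches each meet half of this demand. Analysis of variance followed by pairwise comparisons controls the error, but its $\mathcal O(K^2)$ decisions need not form a classification. Hierarchical clustering gives a readable tree, but it gives one even for pure noise. Chiquet, Gutierrez and Rigaill (2017) connected the two through a fusion penalty on the MANOVA model, and proved that suitable weights make the path of solutions a tree. They cut this tree by cross-validation and their statistical guarantee is asymptotic, so the significance statements of MANOVA are lost.

Recovering these statements raises two difficulties: $i)$ each hypothesis is chosen by the data used to test it, and $ii)$ there are up to $K-1$ such hypotheses, nested in one another. This paper removes both difficulties for uniform weights. Section 2 sets out the problem and reviews earlier work. Sections 3 and 4 describe the event that a given set of groups is a node. Section 5 shows that classical tests need no correction for this event. Section 6 constructs exact $p$-values, and Section 7 works through an example.

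## 2 A testing framework for fusion trees

We observe $n$ independent vectors of $\mathbb R^p$ in $K$ prior groups. Group $k$ has $n_k$ observations, with law $F_k$ and empirical mean $\bar y_k$. Plain clustering is the case $K=n$. For $C\subset\{1,\dots,K\}$ we write $Y_C$, $n_C$ and $\bar y_C$ for the observations of these groups, their number and their mean. The residuals are $r_C=(\bar y_k-\bar y_C)_{k\in C}$.

Let $\beta(\lambda)$ be the unique minimizer of
$$
\frac12\sum_k n_k\|\bar y_k-\beta_k\|_2^2+\lambda\sum_{k<\ell}n_kn_\ell\,\Omega(\beta_k-\beta_\ell). \tag{1}
$$
The weights $n_kn_\ell$ are called uniform. Unless stated otherwise, the norm $\Omega$ is *smooth*, meaning differentiable away from $0$. This covers the $\ell_q$-norms with $1<q<\infty$, and the absolute value when $p=1$.

The *clusters* at $\lambda$ are the level sets of $k\mapsto\beta_k(\lambda)$. They only merge as $\lambda$ grows. The *nodes* of the tree are the singletons and the sets that are clusters for some $\lambda\ge0$. A node is *inner* if it contains at least two groups. A set $C$ is *homogeneous* if the $F_k$, $k\in C$, are equal, and *heterogeneous* otherwise.

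**Two statistical models.** In the *Gaussian model*, $F_k=\mathcal N(\mu_k,\Sigma)$ with $\Sigma$ positive definite. We set
$$H_C=\sum_{k\in C}n_k(\bar y_k-\bar y_C)(\bar y_k-\bar y_C)^T .$$
The within-group matrix of sums of squares and products is denoted by $E$. It is Wishart with $n-K$ degrees of freedom and is independent of the means.

In the *general model*, the $F_k$ belong to some family of laws, and each $Y_C$ has a summary $S_C$ such that:

- $\bar y_C$ is a function of $S_C$;
- $S_{A\cup B}$ is a function of $(S_A,S_B)$ for disjoint $A$ and $B$;
- if $C$ is homogeneous, the law of $Y_C$ given $S_C$ is a known kernel $Q_C(\cdot\mid S_C)$.

For the family of all distributions, $S_C$ is the unordered pooled sample and $Q_C$ reallocates it at random among the groups. Tests in this family need replicates to have power. Two other examples also apply when $K=n$. For Gaussian laws with unknown, possibly unequal covariances, $S_C$ consists of the mean and the scatter matrix. For independent Poisson features, or a known Gaussian covariance, $S_C=\bar y_C$.

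Given $p$-values $\pi_C$, we cut the tree with the levels that Meinshausen (2008) proposed for a hierarchy fixed in advance.

> **Algorithm 1.** Start at the root. At an inner node $C$, if $\pi_C\le\alpha|C|/K$, *split* $C$ and visit its children. Return the visited nodes that were not split.

An error is the splitting of a homogeneous node.

**Links to existing works.** Caliński and Corsten (1985) embed the clustering of means in a simultaneous test. This is valid for any tree, but it uses the critical value for all $K$ groups at every node. Kimes et al. (2017) use levels like those of Algorithm 1, with $p$-values that do not condition on the selection of the node.

Conditional tests for one pair of clusters were introduced by Gao, Bien and Witten (2024), for Gaussian data with known variance. Yun and Barber (2023) allow an unknown variance, and Chen and Gao (2026) handle an unknown covariance by Monte Carlo. Bachoc, Maugis-Rabusseau and Neuvial (2023) treat $\ell_1$ convex clustering of Gaussian data at a fixed $\lambda$, where the selection event is polyhedral. Wu, Bien and Panigrahi (2025) obtain tests along a dendrogram by randomizing its merges. We know of no earlier finite-sample selective test for the multivariate Euclidean penalty. Nor do we know of a result showing that MANOVA tests stay valid, uncorrected, throughout a tree built from the same data.

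**Contributions.**

- For the Euclidean norm, the tests of Wilks, Pillai, Lawley–Hotelling and Roy are valid at selected nodes in the Gaussian model with $n-K\ge p$. For every smooth norm, so is the permutation test of the height, whatever the distributions. Algorithm 1 then errs with probability at most $\alpha$ (Theorem 2).
- In the general model, we construct exact $p$-values and identify their joint law at the homogeneous nodes. This yields false discovery rate control (Theorem 3).
- In the Gaussian model, we give exact tests of the differences between children. Selection enters through three heights read off the tree (Theorem 4).

These results require uniform weights. We make no claim about distance-decreasing weights.

**Motivating example.** One might expect any clustering method to select tight sets, so that homogeneity tests would always be conservative. This is false.

**Proposition 1.** *In the Gaussian model with $\Sigma=I$ known, build the average-linkage tree, with dissimilarity $\sum_{k\in A,\ell\in B}n_kn_\ell\|\bar y_k-\bar y_\ell\|_2/(n_An_B)$. Run Algorithm 1, referring $\operatorname{tr}H_C$ to $\chi^2_{(|C|-1)p}$. For every $\alpha\in(0,1)$, the supremum of the error probability over $K$, $p$, the group sizes and the means is one.*

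In the construction (Appendix A.1), a foreign group absorbs the more central members of a class. The remaining members form a node that is homogeneous but overdispersed.

## 3 Optimality conditions and the height of a set

A vector $\beta$ minimizes (1) if and only if there are $\tau_{k\ell}=-\tau_{\ell k}\in\partial\Omega(\beta_k-\beta_\ell)$ with
$$
\bar y_k-\beta_k=\lambda\sum_\ell n_\ell\tau_{k\ell}\qquad\text{for all }k. \tag{2}
$$
Let $\Omega^*$ be the dual norm, whose unit ball is $\partial\Omega(0)$. The *height* of $C$ is
$$
h(C)=\min\Big\{\max_{k,\ell\in C}\Omega^*(\varphi_{k\ell})\ :\ \varphi_{k\ell}=-\varphi_{\ell k},\quad \bar y_k-\bar y_C=\sum_{\ell\in C}n_\ell\varphi_{k\ell}\ \ (k\in C)\Big\}.
$$
The choice $\varphi_{k\ell}=(\bar y_k-\bar y_\ell)/n_C$ is feasible. Hence $h(C)$ is a quotient norm of $r_C$, and
$$
\max_{k\in C}\Omega^*(\bar y_k-\bar y_C)\le n_C\,h(C)\le\max_{k,\ell\in C}\Omega^*(\bar y_k-\bar y_\ell). \tag{3}
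$$
For two groups the upper bound is an equality.

To *contract* $C$ is to replace its groups by a single group of mean $\bar y_C$ and size $n_C$. The next lemma contains the no-split argument of Chiquet et al. (2017); see also Jiang, Vavasis and Zhai (2020).

**Lemma 1.** *(i) If $C$ is a cluster at $\lambda$, then $h(C)\le\lambda$.*

*(ii) If $h(C)\le\lambda$, then $\beta(\lambda)$ is the solution for the contracted data, with the coefficient of the new group copied to all members of $C$. This part holds for every norm.*

*Proof.* The case $\lambda=0$ is clear, so let $\lambda>0$.

(i) By smoothness, for $\ell\notin C$ the vector $\tau_{k\ell}$ is the same for all $k\in C$. Subtracting from (2) its weighted average over $C$ leaves $\bar y_k-\bar y_C=\lambda\sum_{\ell\in C}n_\ell\tau_{k\ell}$.

(ii) Take subgradients that certify the contracted solution. Give each pair $k\in C$, $\ell\notin C$ the subgradient between the new group and $\ell$. Inside $C$, put $\tau=\varphi/\lambda$ for an optimal $\varphi$. Then (2) holds. ∎

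Thus the clusters at $\lambda$ are the maximal sets of height at most $\lambda$. In particular they are nested, and $k$ and $\ell$ fuse at $\min_{D\ni k,\ell}h(D)$.

## 4 Selection of a node and tree structure

In the problem where $C$ is contracted, let $\Lambda_C$ be the first $\lambda$ at which the new group fuses with another one. Let $\Gamma_C$ be the cluster then formed, read as a set of original groups. For the root, set $\Lambda_C=\infty$ and $\Gamma_C=\emptyset$. Both quantities depend only on $\bar y_C$ and the means outside $C$.

**Theorem 1 (Factorization).** *A set $C$ with $|C|\ge2$ is a node if and only if $h(C)<\Lambda_C$. In that case:*

1. *$C$ is a cluster exactly for $h(C)\le\lambda<\Lambda_C$. Its parent, if any, is $\Gamma_C$ and has height $\Lambda_C$.*
2. *The nodes contained in $C$ are those of the tree built from $C$ alone.*
3. *The nodes not contained in $C$, and their heights, are those obtained from the contracted data.*

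This is a node-by-node form of the local–global characterization of Dunlap and Mourrat (2024). It is proved in Appendix A.2. Its statistical consequence is that, given the contracted data, selecting $C$ does nothing more than bound a norm of $r_C$ from above.

The whole tree has a similar description. Fix a hierarchy $\mathcal T$ on the groups. For an inner node $C$ of $\mathcal T$ with children $A_1,\dots,A_m$, let $z_C=(\bar y_{A_j}-\bar y_C)_{j\le m}$. These are the orthogonal components of the nested analysis of variance. Let $g_C$ be the height of the $m$ groups $(\bar y_{A_j},n_{A_j})$, and put $g=0$ at the leaves. Call $z_C$ *simultaneous* if $g_C>0$ and these $m$ groups, clustered on their own, stay distinct for all $\lambda<g_C$. Multiplying $z_C$ by $s>0$ preserves this property and multiplies $g_C$ by $s$.

**Proposition 2.** *Suppose the means are distinct. The tree is $\mathcal T$ if and only if every $z_C$ is simultaneous and $g_A<g_C$ whenever $A$ is a child of $C$. In that case $h(C)=g_C$.*

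On the line, factorization singles out convex clustering. Consider a rule that assigns ultrametric fusion heights $u(k,\ell)$ to any finite family of groups in $\mathbb R$, without regard to their labels.

**Proposition 3.** *Suppose that:*

- *$u$ is continuous in the means, and $u(k,\ell)=0$ exactly when $\bar y_k=\bar y_\ell$;*
- *for two groups, $u(1,2)=|\bar y_1-\bar y_2|/D(n_1,n_2)$ for some positive function $D$;*
- *nodes are intervals and, for any group sizes, the tree is binary for a dense set of means;*
- *for each node $C$, the heights inside $C$ are those of $C$ alone, and the others are those of the contracted data.*

*Then $u$ is a constant multiple of the fusion time of (1).*

Both propositions are proved in Appendix A.3.

## 5 Classical tests requiring no correction

We call a family of $p$-values *valid* if, for every homogeneous $C$ with $|C|\ge2$, every set $P$ and every $a\in[0,1]$,
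$$
\mathbb P(\pi_C\le a,\ C\text{ is a node with parent }P)\le a\,\mathbb P(C\text{ is a node with parent }P). \tag{4}
$$
The parent of the root is taken to be $\emptyset$. The *uncorrected* $p$-value of a statistic is its upper tail probability under the exact null law that would apply had $C$ been chosen in advance.

**Theorem 2 (No correction).** *Let $\Omega$ be smooth. The uncorrected $p$-values of the following statistics are valid.*

*(a) In the general model, the height $h(C)$, referred to $Q_C(\cdot\mid S_C)$. One may also use $(1+\#\{b:h_b^*\ge h(C)\})/(B+1)$, where $h_1^*,\dots,h_B^*$ are the heights of independent draws from that law.*

*(b) In the Gaussian model, any statistic $T(r_C,E)$ that is even and convex in $r_C$ and has a known null law. Examples are the $\chi^2$ statistic $\operatorname{tr}(\Sigma^{-1}H_C)$ for known $\Sigma$, and the Lawley–Hotelling and Roy statistics for $n-K\ge p$.*

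*(c) In the Gaussian model with $\Omega=\|\cdot\|_2$ and $n-K\ge p$, any nondecreasing function of the ordered eigenvalues of $E^{-1}H_C$. This includes the tests of Wilks and Pillai.*

*The $\chi^2$ test is also valid for $\Omega=\|\cdot\|_1$. With any valid family, Algorithm 1 errs with probability at most $\alpha$, whichever sets are homogeneous.*

The proof is in Appendix A.4. In each case we show that selection and rejection are negatively correlated. Part (b) uses the Gaussian correlation inequality of Royen (2014), which de Chaisemartin and D'Haultfœuille (2024) applied in a similar spirit to pre-tests. The acceptance regions in (c) need not be convex. There we average over rotations and use the positive dependence of Wishart eigenvalues (Dykstra and Hewett, 1978).

**Remark 1 (On the hypothesis).** These tests concern the whole node, with $|C|-1$ hypothesis degrees of freedom. The theorem does not justify the naive two-sample test between two children. Also, a correct split shows that a node is heterogeneous, not that each child is a union of true classes.

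**Remark 2 (On grids).** Suppose the clusters are computed only on a fixed finite grid of penalties, and the root is added. Another set $C$ is then an inner node exactly when $h(C)$ is at most the largest grid value below $\Lambda_C$. Its parent is again a function of the contracted data. The proof of Theorem 2 applies unchanged.

**Remark 3 (On preprocessing).** In the distribution-free model, the observations may first be transformed by any map computed from the unordered pool of all $n$ of them. Ranks, whitening and spectral embeddings are examples. Such a map is fixed once $S_C$ and the observations outside $C$ are given, so part (a) still holds.

The cut also has power. Under a separation condition of the type used by Panahi et al. (2017), it finds the true classes without being given their number or a value of $\lambda$.

**Corollary 1.** *Take $\Omega=\|\cdot\|_2$ and the Gaussian model with $\Sigma=\sigma^2I$ known. Suppose the groups form at least two classes of equal means. Suppose each class has at least $N$ observations, and class means are at least $\Delta$ apart. Put*
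$$\rho=\sigma\,\frac{\sqrt p+\sqrt{2\log(K/\alpha)}}{\sqrt{\min_kn_k}} .$$
*If $\Delta>5\rho n/N$, then Algorithm 1 with the $\chi^2$ test returns exactly these classes with probability at least $1-2\alpha$.*

## 6 Exact $p$-values

**Independent $p$-values in the general model.** Let $T_C$ be any function of $h(C)$, of the children of $C$ in the tree built from $C$ alone, and of their summaries. The sum of squares between children is one choice. Let $(T^*,h^*)$ be the statistic and the height of a draw from $Q_C(\cdot\mid S_C)$. With independent uniform variables $U_C$ to break ties, set
$$
\pi_C^*=Q_C(T^*>T_C\mid S_C,\,h^*<\Lambda_C)+U_C\,Q_C(T^*=T_C\mid S_C,\,h^*<\Lambda_C).
$$
If the conditioning event has probability zero, set $\pi_C^*=1$. This calculation involves only the data in $C$ and the height of its parent.

**Theorem 3 (Independence).** *Consider the general model with $\Omega$ smooth. List the homogeneous inner nodes by decreasing cardinality, breaking ties lexicographically. Let $V_1,V_2,\dots$ be their $p$-values $\pi_C^*$, continued by fresh uniform variables once the list ends. Then the $V_j$ are i.i.d. uniform, and independent of the heterogeneous nodes and their $p$-values.*

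*Consequently, complete the $p$-values of all inner nodes to $K-1$ values with fresh uniform variables, and apply the Benjamini–Hochberg procedure at level $\alpha$. The false discovery rate among the rejected nodes is at most $\alpha$.*

The proof is in Appendix A.5. It follows the principle behind the sequential tests of Fithian et al. (2015): what has been revealed so far should depend on the data under test only through a sufficient statistic. Theorem 1 supplies exactly this property.

For $T_C=h(C)$, conditioning on $h^*<\Lambda_C$ can only reduce an upper tail probability. The exact $p$-value is then never larger than the uncorrected one.

**Explicit tests of differences.** Return to the Gaussian model. We now test the weaker hypothesis $\mathcal D_C$ that the children $A$ of $C$ all have the same average mean $\sum_{k\in A}n_k\mu_k/n_A$. Let $m$ be the number of children, and put
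$$
d=(m-1)p,\qquad B_C=\sum_An_A(\bar y_A-\bar y_C)(\bar y_A-\bar y_C)^T,
$$
$$
s_-=\frac{\max_Ah(A)}{h(C)},\qquad s_+=\frac{\Lambda_C}{h(C)},\qquad \tilde\pi_C=\frac{\int_1^{s_+}w(s)\,ds}{\int_{s_-}^{s_+}w(s)\,ds}.
$$

**Theorem 4 (Differences between children).** *Let $\Omega$ be smooth, and condition on the set of nodes of the tree.*

*(a) If $\Sigma$ is known, take $w(s)=s^{d-1}\exp\{-s^2\operatorname{tr}(\Sigma^{-1}B_C)/2\}$. Then $\tilde\pi_C$ is uniform under $\mathcal D_C$. Applying the Benjamini–Hochberg procedure at level $\alpha/2$ to the inner nodes of even depth, and separately to those of odd depth, gives an overall false discovery rate of at most $\alpha$.*

*(b) If $\Sigma$ is unknown and $n-K\ge p$, take $w(s)=s^{d-1}\det\{E+(1-s^2)B_C\}^{(n-K-p-1)/2}$ where this matrix is positive definite, and $w(s)=0$ elsewhere. Then $\tilde\pi_C$ is uniform under $\mathcal D_C$.*

*(c) Let $\Sigma=\sigma^2I$ with $\sigma$ unknown, possibly with $K=n$, and suppose $|C|>m$. Put $b=\operatorname{tr}B_C/\operatorname{tr}H_C$ and*
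$$b_-=\frac{s_-^2b}{1-b+s_-^2b},\qquad b_+=\min(1,s_+^2b).$$
*If $C$ is homogeneous, the upper tail at $b$ of the $\mathrm{Beta}(d/2,(|C|-m)p/2)$ law truncated to $(b_-,b_+)$ is uniform.*

The proof is in Appendix A.6. Conditioning on a direction is the device of Loftus and Taylor (2015) and Gao et al. (2024). The variance is eliminated by sufficiency, as in Yun and Barber (2023) and Chen and Gao (2026). The new point is that at every node the truncation set is a single interval, known without any further clustering.

## 7 A small complete example

Take $p=1$, $\sigma=1$ and four single observations $0$, $0.6$, $5$ and $6$. By Proposition 2, the inner nodes are $\{1,2\}$, $\{3,4\}$ and the root.

| Node | Height | $\chi^2$ statistic | Level for $\alpha=0.05$ | Uncorrected $\pi_C$ | $\tilde\pi_C$ |
|---|---|---|---|---|---|
| root | 1.3 | 27.72 | 0.05 | $4.2\times10^{-6}$ | $4.4\times10^{-6}$ |
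| $\{3,4\}$ | 0.5 | 0.50 | 0.025 | 0.48 | 0.44 |
| $\{1,2\}$ | 0.3 | 0.18 | 0.025 | 0.67 | 0.65 |

Algorithm 1 returns the two pairs. At the root, the standardized difference between the children is $5.2$. Selection requires it to exceed $5.2\times0.5/1.3=2$, so $\tilde\pi_C=\bar\Phi(5.2)/\bar\Phi(2)$, where $\bar\Phi$ is the standard normal tail.

## A Proofs

### A.1 Proposition 1: failure for average linkage

Let $e$ be the first basis vector. Take $m$ light groups of size $1$ and mean $0$. Add a group $a$ of size $N$ and mean $\frac34\sqrt p\,e$, and a group $b$ of size $N^2$ and mean $2\sqrt p\,e$. We let $N\to\infty$, then $p\to\infty$, then $m\to\infty$.

In the first limit, $\bar y_a$ and $\bar y_b$ equal their expectations, and a cluster containing $a$ or $b$ has the dissimilarities of its heaviest member. Ties have probability zero, so the sequence of merges converges. The root is split with probability tending to one.

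Divide distances by $\sqrt p$. The distance from $a$ to $b$ is $5/4$. As $p\to\infty$, the distances from a light group to $a$, to another light group and to $b$ tend to $5/4$, $\sqrt2$ and $\sqrt5$. So $a$ first absorbs the light groups that are closer to it than $5/4$, and then merges with $b$. The remaining light groups are now at distance about $\sqrt5$ from that cluster. They merge with one another into a homogeneous child $C$ of the root.

For light groups, put
$$\xi_k=\frac{\|\bar y_k\|_2^2-p}{\sqrt{2p}},\qquad \eta_k=\langle\bar y_k,e\rangle,\qquad \zeta_{k\ell}=\frac{\langle\bar y_k,\bar y_\ell\rangle}{\sqrt p}\quad(k<\ell).$$
Expanding $\|\bar y_k-\mu_a\|_2^2>25p/16$ gives $C=\{k:\sqrt2\,\xi_k>\frac32\eta_k\}$. With $c=|C|$,
$$
\frac{\operatorname{tr}H_C-(c-1)p}{\sqrt{2(c-1)p}}=\frac1{\sqrt{c-1}}\Big[\Big(1-\frac1c\Big)\sum_{k\in C}\xi_k-\frac{\sqrt2}c\sum_{k<\ell\text{ in }C}\zeta_{k\ell}\Big].
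$$
As $p\to\infty$, the $\xi_k$, $\eta_k$ and $\zeta_{k\ell}$ converge jointly to independent standard normal variables. In this limit $\zeta$ is independent of $C$, so the last term in the bracket is $O_P(1)$.

As $m\to\infty$, we have $c/m\to1/2$ and
$$\frac1m\sum_{k\in C}\xi_k\to\mathbb E\big[\xi_1\mathbf 1\{\sqrt2\,\xi_1>\tfrac32\eta_1\}\big]>0 .$$
The standardized statistic therefore grows like $\sqrt m$, while the level tends to $\alpha/2$. Hence $C$ is split with probability tending to one. ∎

### A.2 Theorem 1: factorization

If $\lambda<h(C)$, then $C$ is not a cluster, by Lemma 1(i). If $\lambda\ge h(C)$, the solution is the contracted one, by Lemma 1(ii). Then $C$ is a whole level set exactly when $\lambda<\Lambda_C$. When $C$ is a node, the next cluster containing it is $\Gamma_C$, which appears at $\Lambda_C$. We have just shown that every inner node appears at its height, so $h(\Gamma_C)=\Lambda_C$. This proves the criterion and statement 1.

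Let $C$ be a node and $\lambda\le h(C)$. By nesting, every cluster that meets $C$ lies in $C$. These clusters are therefore the maximal subsets of $C$ of height at most $\lambda$, that is, the clusters of $C$ alone. This proves statement 2.

For $\lambda\ge h(C)$, the original and contracted problems have the same clusters. Every remaining node not contained in $C$ lies in a cluster $D\ne C$ of level $h(C)$. In both problems, statement 2 identifies the nodes inside $D$ with those of $D$ alone. Heights are times of appearance, so they agree as well. ∎

### A.3 Propositions 2 and 3: the whole tree

*Proposition 2.* We use induction on the number of groups. Let $C$ be the root of $\mathcal T$, with children $A_j$, and let $\lambda_0=\max_jh(A_j)$. By repeated use of Lemma 1(ii), for $\lambda\ge\lambda_0$ the solution is that of the $m$ contracted groups.

Suppose the tree is $\mathcal T$. Then $\lambda_0<h(C)$, and these $m$ groups are distinct on $[\lambda_0,h(C))$ and all fused at $h(C)$. By nesting they are also distinct before $\lambda_0$. So $z_C$ is simultaneous and $g_C=h(C)$. Statement 2 of Theorem 1 and the induction hypothesis give the remaining conditions.

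Conversely, suppose the conditions hold. By induction each $A_j$, taken alone, has the prescribed subtree and has height $g_{A_j}<g_C$. The clusters are then the $A_j$ on $[\lambda_0,g_C)$, and $C$ afterward. Statement 2 of Theorem 1 completes the proof. ∎

*Proposition 3.* Place groups of sizes $a,b,c$ at $0,s,1$, with $s\in[0,1]$. The set $J=\{s:u(1,2)<u(2,3)\}$ is open in $[0,1]$, contains $0$ and omits $1$. On $J$ the pair $\{1,2\}$ is a node, so
$$
u(1,2)=\frac s{D(a,b)},\qquad u(2,3)=\frac{1-bs/(a+b)}{D(a+b,c)}.
$$
These two affine functions agree at any boundary point of $J$, and they agree at most once. Hence $J=[0,s_0)$. Likewise $\{s:u(2,3)<u(1,2)\}=(s_1,1]$, and there $u(2,3)=(1-s)/D(b,c)$.

On $[s_0,s_1]$ the tree is not binary, because $\{1,3\}$ is not an interval. So $s_0=s_1$. If $t$ is the common height at this point, continuity gives $s_0=tD(a,b)$ and $1-s_0=tD(b,c)$, and therefore
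$$
D(a+b,c)=D(b,c)+\frac a{a+b}D(a,b).
$$
The left side is symmetric in $a$ and $b$, and $D$ is symmetric. Exchanging $a$ and $b$ and then setting $a=c=1$ gives $D(b,1)=\kappa(b+1)$, with $\kappa=D(1,1)/2$. Setting $b=1$ now gives $D(a+1,c)=\kappa(a+1+c)$. Thus $D(a,b)=\kappa(a+b)$ for all sizes.

Take any data with distinct means for which the rule gives a binary tree. Restrict to a node $C$ and contract its children $A$ and $B$. The height of $C$ under the rule is $|\bar y_A-\bar y_B|/(\kappa n_C)=g_C/\kappa$. These heights increase strictly toward the root, and two distinct groups are always simultaneous. By Proposition 2, the tree is that of (1), with heights divided by $\kappa$. Being binary is an open condition, so such data are dense. Both fusion times are continuous in the means, so the identity holds everywhere. ∎

### A.4 Theorem 2 and Corollary 1: uncorrected tests

Fix a homogeneous $C$. By Theorem 1, the selection event in (4) is $\{h(C)<\Lambda_C\}\cap\{\Gamma_C=P\}$. It suffices to prove
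$$
\mathbb P(\pi_C\le a,\ h(C)<\Lambda_C)\le a\,\mathbb P(h(C)<\Lambda_C) \tag{5}
$$
conditionally on some information that determines the contracted means. Under this conditioning, $\Lambda_C$ and $\Gamma_C$ are constants.

**Part (a).** Condition on $S_C$ and the observations outside $C$. By independence, $Y_C$ has law $Q_C(\cdot\mid S_C)$. Given the data, the probability that $\pi_C\le a$ is a nondecreasing function $f$ of $h(C)$. Its conditional mean is at most $a$; in the Monte Carlo version this follows from exchangeability. The indicator of $h(C)<\Lambda_C$ is nonincreasing in $h(C)$. Chebyshev's association inequality gives (5).

**Part (b).** Condition on the contracted means. The vector $r_C$ is centered Gaussian, and $r_C$, $E$ and the contracted means are independent. Royen's theorem states that $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for any centered Gaussian measure $\gamma$ and convex sets $A,A'$ symmetric about the origin.

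For fixed $E$, the acceptance region $\{\pi_C>a\}$ is a strict or weak sublevel set of $T$, so it is such a set. So is $\{h(C)<\Lambda_C\}$, since $h$ is a norm. Taking complements gives
$$
\mathbb P(\pi_C\le a,\ h(C)<\Lambda_C\mid E)\le\mathbb P(\pi_C\le a\mid E)\,\mathbb P(h(C)<\Lambda_C).
$$
Integrating over $E$ gives (5).

**Part (c).** Keep the same conditioning and let $\nu=|C|-1$. Choose a basis of $\{v\in\mathbb R^C:\sum n_kv_k=0\}$ that is orthonormal for the weights $n_k$. In this basis $r_C$ is a $\nu\times p$ matrix $X=Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries. We have $H_C=X^TX$, and we write $h(X)$ for the height.

Applying a linear map to each $\varphi_{k\ell}$ shows that, for the Euclidean norm,
$$
h(XM)\le\|M\|_{\rm op}\,h(X)\qquad\text{for every }p\times p\text{ matrix }M. \tag{6}
$$
Represent $Z$ as $UDV^T$. Here $U$ and $V$ are Haar orthogonal matrices, $D$ is rectangular diagonal with ordered singular values $\delta=(\delta_i)$, and the three are independent.

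*Rejection increases with $\delta$.* The eigenvalues of $E^{-1}H_C$ are those of $W^{-1}Z^TZ$, where $W=\Sigma^{-1/2}E\Sigma^{-1/2}$ is standard Wishart. By rotation invariance of $W$, their law given $Z$ is that of the eigenvalues of $W^{-1}D^TD$. Each of these is nondecreasing in $\delta$. So $\mathbb P(\pi_C\le a\mid Z)=f(\delta)$ with $f$ nondecreasing, and $\mathbb Ef(\delta)\le a$.

*Selection decreases with $\delta$.* For a fixed matrix $A$, let $\psi(A)=\mathbb P(h(UA)<\Lambda_C)$. This is invariant under orthogonal multiplication on the left, by Haar invariance, and on the right, by (6). So it depends only on the singular values of $A$. It is nonincreasing in them, by (6) applied to diagonal $A$ and $M$.

Decreasing $\delta$ multiplies $DV^T\Sigma^{1/2}$ on the left by a contraction, which can only decrease its singular values. Hence
$$
\bar\psi(\delta)=\mathbb P(h(X)<\Lambda_C\mid\delta)=\mathbb E_V\,\psi(DV^T\Sigma^{1/2})
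$$
is nonincreasing.

*Association.* On the positive orthant, the density of $\delta$ is proportional to
$$
\prod_i\delta_i^{|\nu-p|}e^{-\delta_i^2/2}\prod_{i<j}(\delta_i^2-\delta_j^2)_+ .
$$
Each factor $q$ satisfies $q(x\vee y)q(x\wedge y)\ge q(x)q(y)$, so the product does too. Under such a density, bounded nondecreasing functions are nonnegatively correlated (Karlin and Rinott, 1980). Therefore $\mathbb E[f\bar\psi]\le\mathbb Ef\cdot\mathbb E\bar\psi$, which gives (5).

**The $\ell_1$-norm.** Problem (1) separates into univariate problems, so its clusters are still nested. If $\beta(\lambda)$ is constant on $C$, it minimizes (1) under that constraint. The constrained criterion is the contracted one plus a constant, so $\beta(\lambda)$ is the contracted solution. Thus $C$ is a node exactly when the contracted solution is optimal for some $\lambda<\Lambda_C$, and its parent is then $\Gamma_C$.

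Fix the contracted means. For each $\lambda$, the set of $r_C$ for which the contracted solution is optimal is convex, by (2). It contains $0$, by Lemma 1(ii). The selection event is therefore star-shaped about $0$.

The radius $R=\{\operatorname{tr}(\Sigma^{-1}H_C)\}^{1/2}$ is independent of $r_C/R$. Given $r_C/R$, selection is nonincreasing in $R$ and rejection is nondecreasing. Chebyshev's association inequality gives (4).

**Family-wise error.** For a homogeneous $C$ with $|C|\ge2$, let $M_C$ be the event that $C$ is a node and either is the root or has a heterogeneous parent. If Algorithm 1 splits a homogeneous node, it has also split the largest homogeneous node containing it. By (4), the error probability is at most
$$
\sum_C\mathbb P\Big(M_C,\ \pi_C\le\frac{\alpha|C|}K\Big)\le\frac\alpha K\,\mathbb E\sum_C|C|\,\mathbf 1_{M_C}\le\alpha .
$$
The last step holds because the sets for which $M_C$ occurs are disjoint. ∎

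*Corollary 1.* By Gaussian concentration, with probability at least $1-\alpha$ we have $\|\bar y_k-\mu_k\|_2\le\rho$ for all $k$. Work on this event. Since $n\ge2N$, we have $\Delta-2\rho>4\rho n/N$.

By (3), each class has height at most $\lambda=2\rho/N$. Also by (3), any set of height at most $\lambda$ has diameter at most $2\lambda n<\Delta-2\rho$, so it lies within one class. The classes are therefore the clusters at $\lambda$.

A node $C$ above them contains two whole classes, so
$$
\operatorname{tr}H_C\ge\tfrac N2(\Delta-2\rho)^2>16\rho^2n\ge16\sigma^2K\{p+2\log(K/\alpha)\}.
$$
The bound $\mathbb P(\chi^2_d\ge2d+3x)\le e^{-x}$ (Laurent and Massart, 2000), with $x=\log(K/\alpha)$, shows that all these nodes are split. By Theorem 2, the probability that some class is split is at most $\alpha$. ∎

### A.5 Theorem 3: independence

Let $\mathcal H_j$ record the heterogeneous nodes with their $p$-values, the first $j-1$ listed nodes, and $V_1,\dots,V_{j-1}$. Fix a homogeneous $C$. Let $\mathcal G_C$ be generated by $S_C$, the observations outside $C$, and the variables $U_D$ for $D\not\subset C$.

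Suppose $C$ is a node. By Theorem 1, the nodes $D\not\subset C$ are read from the contracted data, together with their heights, their children and the heights of their parents. Each of these children contains $C$ or is disjoint from it. Its summary is thus a function of $S_C$ and the outside observations. So on $\{h(C)<\Lambda_C\}$, all these nodes and their $p$-values agree with $\mathcal G_C$-measurable quantities.

No heterogeneous node is contained in $C$, and neither is any node listed before $C$. Hence, for any bounded function $\phi$,
$$
\phi(\mathcal H_j)\,\mathbf 1\{C\text{ is the }j\text{th listed node}\}=\Psi\,\mathbf 1\{h(C)<\Lambda_C\}
$$
for some $\mathcal G_C$-measurable $\Psi$.

Given $\mathcal G_C$ and $h(C)<\Lambda_C$, the data $Y_C$ follow the truncated law that defines $\pi_C^*$. So $\pi_C^*$ is uniform under this conditioning, and
$$
\mathbb E\big[\phi(\mathcal H_j)\mathbf 1\{C\text{ is }j\text{th},\ V_j\le a\}\big]=a\,\mathbb E\big[\phi(\mathcal H_j)\mathbf 1\{C\text{ is }j\text{th}\}\big].
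$$
The same identity holds on the event that the list has fewer than $j$ nodes, since $V_j$ is then fresh. Summing shows that $V_j$ is uniform and independent of $\mathcal H_j$. Induction on $j$ proves the first claim.

For the second claim, condition on the heterogeneous nodes, say $m_1$ of them, and on their $p$-values. The other inputs to the procedure are $V_1,\dots,V_{K-1-m_1}$, which are i.i.d. uniform. By Benjamini and Hochberg (1995), they make up an expected fraction at most $\alpha$ of the rejections. Discarding the artificial ones can only lower this fraction. ∎

### A.6 Theorem 4: differences between children

Fix a hierarchy $\mathcal T$ of positive probability. Before conditioning on the tree, its components $z_C$ are independent Gaussian vectors, independent of $E$. In a weighted orthonormal basis, $z_C$ is an $(m-1)\times p$ matrix $Z$ with $B_C=Z^TZ$. Under $\mathcal D_C$ its rows are independent $\mathcal N(0,\Sigma)$.

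Write $Z=R\Theta$, with $R$ the Frobenius norm. Condition on $\Theta$ and on all other components. By Proposition 2, the event that the tree is $\mathcal T$ is then almost surely either empty or an interval in $R$. This interval is the range in which $g_C$ lies between the largest height of a child and the height of the parent. Since $g_C$ is proportional to $R$, its endpoints are $s_-R$ and $s_+R$. Both are fixed by the conditioning.

**Part (a).** Given $\Theta$, the density of $R$ at $r$ is proportional to $r^{d-1}\exp\{-r^2\operatorname{tr}(\Sigma^{-1}\Theta^T\Theta)/2\}$. The substitution $r=sR$ shows that $\tilde\pi_C$ is the upper tail of the truncated law at the observed value. It is therefore uniform.

Now condition on the tree, on all directions, and on the radii at odd depth. Each height constraint links a node to its parent. So the radii at even depth are independent, and so are their $p$-values, the null ones being uniform. The false discovery rate in this class is at most $\alpha/2$. The same holds at odd depth. The overall false discovery proportion is at most the sum of the two proportions.

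**Part (b).** The joint density of $(Z,E)$ is proportional to
$$
\det(E)^{(n-K-p-1)/2}\exp\big\{-\tfrac12\operatorname{tr}\big(\Sigma^{-1}(E+Z^TZ)\big)\big\}.
$$
The change of variable from $E$ to $M=E+Z^TZ$ has unit Jacobian. Given $M$ and $\Theta$, the density of $R$ is proportional to $r^{d-1}\det(M-r^2\Theta^T\Theta)^{(n-K-p-1)/2}$ where this matrix is positive definite. The tree does not depend on $E$, so the truncation interval is unchanged. Substituting $r=sR$ gives the claim.

**Part (c).** Under homogeneity, $z_C$ and the vector of all components below $C$ are independent centered spherical Gaussian vectors, of dimensions $d$ and $(|C|-m)p$. Condition on their two directions, on their total squared norm $\operatorname{tr}H_C$, and on all other components. Then $b$ has the stated Beta law before truncation.

Replacing $b$ by $b'$ multiplies $g_C$ by $\sqrt{b'/b}$, and all heights below $C$ by $\sqrt{(1-b')/(1-b)}$. By Proposition 2, the tree is unchanged exactly when
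$$
s_-\sqrt{\frac{1-b'}{1-b}}<\sqrt{\frac{b'}b}<s_+ ,
$$
that is, when $b_-<b'<b_+$. The truncated upper tail at $b$ is therefore uniform. ∎
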